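# Minimax-optimal symmetry discovery via seeded canonical orientation normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-pose decompositions report poses in an arbitrary frame. RECON (Urbano et al., 2026) removes this frame by centering the poses at their Fréchet mean. Its guarantee has no rate and requires the mean to be unique. We remove the uniqueness assumption and determine the optimal rate on every compact connected Lie group. Our normalization breaks near-ties between centers with one random seed, shared by all classes. From $N$ poses on a group of dimension $d$, its Wasserstein error is of order $N^{-1/2}$ for $d=1$, $N^{-1/2}\log N$ for $d=2$, and $(\log N/N)^{1/d}$ for $d\ge3$, uniformly over *all* pose distributions. No normalization and no estimator can do better. Pose errors of size $\kappa$ add $\kappa\sqrt{\log(1/\kappa)}$ for bounded densities, which is also optimal, and at most $\kappa\log^{3/2}(1/\kappa)$ in general.

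## 1 Introduction

The poses in which an object appears form a probability distribution on a transformation group. Equivariant autoencoders (Winter et al., 2022) reveal this distribution without labels, but only up to a right translation that depends on training. To compare classes, or two trained models, one must choose a representative among the translates. Urbano et al. (2026) choose the one whose Fréchet mean is the identity. Their Proposition 3.1 states that the empirical version of this choice converges as the sample grows and the noise vanishes.

However, multimodal and nearly uniform distributions have several competing centers, and a small perturbation can change the winner. Even among distributions with a unique mean, no sample size guarantees a prescribed small error (Proposition 3.4). We ask whether some normalization can be recovered at a distribution-free rate, and what the best such rate is.

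**Contributions**

1. We construct a normalization with a finite-sample guarantee for every pose distribution (Theorem 3.1). It agrees with Fréchet centering on concentrated distributions (Corollary 3.2), and it also covers the Tukey loss proposed by Urbano et al.
2. We prove lower bounds for all normalizations and estimators (Theorem 3.3). They match in the sample size in every dimension, and in the noise level for bounded densities.
3. We show that without a seed, pointwise consistency is possible for every distribution and uniform consistency is impossible (Proposition 3.4).

## 2 Preliminaries

**Groups and distances.** Let $G$ be a compact connected Lie group of dimension $d\ge1$, with a bi-invariant Riemannian distance, and write $|g|=\operatorname{dist}(g,e)$. Densities and $L^p$ norms refer to Haar probability measure. Let $\mathcal P$ be the space of probability measures on $G$, with Wasserstein distances $W_p$. For $x\sim\mu$, the law of $xg$ is denoted $\mu g$. Thus $W_p(\mu g,\nu g)=W_p(\mu,\nu)$ and $W_p(\mu g,\mu g')\le\operatorname{dist}(g,g')$.

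**Relative poses.** Urbano et al. model a member of a class as $s=\rho(g)\gamma+\varepsilon$. Here $g\sim\mu$, the reference pose is $\gamma$, and $\|\varepsilon\|<\varepsilon'$. A continuous equivariant map $\psi$ on a compact invariant domain returns the relative pose $\psi(s)\in G$. Such a map is onto $G$, so compactness of $G$ is implicit in their setting.

**The RECON guarantee.** Suppose that $e$ is the unique Fréchet mean of $\mu$. Their proposition states that the empirical law of the $\psi(s_i)$, right-translated by the inverse of its Fréchet mean, converges to $\mu$ as $N\to\infty$ and $\varepsilon'\to0$.

## 3 Method

### 3.1 Problem statement

**(i) Modeling pose errors.** We observe $N$ independent poses with law $\nu$ and empirical measure $\nu_N$. We assume only that
$$W_2(\nu,\mu\Gamma_0)\le\kappa\quad\text{for some unknown }\Gamma_0\in G.\tag{1}$$
In the model of Section 2, this holds with $\Gamma_0=\psi(\gamma)$ and $\kappa^2=\mathbb E\operatorname{dist}(\psi(s),g\Gamma_0)^2$. In particular, $\kappa$ is at most the modulus of continuity of $\psi$ at $\varepsilon'$. Condition (1) also allows unbounded noise, and maps $\psi$ that are discontinuous or only approximately equivariant.

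**(ii) Modeling the choice of frame.** A *normalization* is a Borel map $C:\mathcal P\to\mathcal P$ with $C(\mu)\in\mu G$ and $C(\mu g)=C(\mu)$ for all $g$. Any $\Gamma$ with $C(\mu)=\mu\Gamma^{-1}$ is an *offset* of $\mu$. A *seeded normalization* is a jointly measurable family $(C_\omega)$ of normalizations. The seed $\omega$ is drawn once, independently of the data.

**Natural poses.** Fix a loss $\ell:G\to\mathbb R$ with Lipschitz second derivatives. One example is the Tukey biweight of $|x|$ with cutoff below the injectivity radius. Put
$$F_\mu(y)=\int\ell(xy^{-1})\,d\mu(x).$$
We call $y$ a *$\tau$-center* of $\mu$ if $F_\mu(y)\le\min F_\mu+\tau$. The *margin* $\operatorname{mar}(\mu)$ is the largest $m\ge0$ for which some $y$ satisfies $F_\mu(z)\ge F_\mu(y)+m\operatorname{dist}(z,y)^2$ for all $z$.

### 3.2 Recovering symmetries via seeded normalization

Write $L_\kappa=\log(2+1/\kappa)$, with $\kappa L_\kappa^a=0$ at $\kappa=0$, and set
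$$r_1(N)=N^{-1/2},\qquad r_2(N)=N^{-1/2}\log N,\qquad r_d(N)=(\log N/N)^{1/d}\quad(d\ge3).$$
All proofs are in Appendix B.

**Theorem 3.1 (Distribution-free recovery).** *For every $\tau\in(0,1]$ there is a seeded normalization with the following properties.*

1. *For all $\omega$ and $\mu$, every offset is a $\tau$-center. If $\operatorname{mar}(\mu)\ge\tau$, the offset is the exact minimizer of $F_\mu$.*
2. *For each $\alpha\in(0,1)$ there is $K=K(G,\ell,\tau,\alpha)$ such that, for all $N\ge2$ and all $\mu,\nu,\kappa$ satisfying (1),*
$$W_1\big(C_\omega(\nu_N),C_\omega(\mu)\big)\le K\big(r_d(N)+\kappa L_\kappa^{3/2}\big)$$
*with probability at least $1-\alpha$ over the sample and the seed.*
3. *If $\mu$ and $\nu$ have densities at most $B$, then $L_\kappa^{3/2}$ can be replaced by $L_\kappa^{1/2}$, with $K$ depending also on $B$.*

**Corollary 3.2 (Agreement with Fréchet centering).** *There are $r_0,\tau_0>0$, depending only on $G$, such that for each $\tau\le\tau_0$ the loss can be chosen with the following effect. Every offset minimizes the Fréchet functional up to $3\tau$. If $\mu$ has Fréchet mean $e$ and is supported in a ball of radius $r_0$, then $C_\omega(\mu)=\mu$ for all $\omega$. For any $\mu$ with unique Fréchet mean $e$, we have $\sup_\omega W_1(C_\omega(\mu),\mu)\to0$ as $\tau\to0$.*

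**Interpretation.** As in RECON, the estimate is a right translate of the observed poses, and it requires no knowledge of $\kappa$. Letting $\tau\to0$ slowly recovers convergence to the target of Urbano et al. For fixed $\tau$, the bound is uniform. It includes distributions with several means, with self-symmetries, or with no density.

The construction uses smoothing operators $T_i$ at scale $2^{-i}$, defined in Appendix A. For $j\ge1$ and $0\le i\le j$, let
$$S_{ij}(\mu)=\sqrt{j\,(j+T_i\mu)}\in L^2(G),\qquad \Phi_j(\mu)=\big(2^{j-i}v_{ij}S_{ij}(\mu)\big)_{i=0}^j .$$
Here $v_{ij}=\sqrt j$ if $d\ge2$, and $v_{ij}=\min\{\sqrt j,(i+1)^2\}$ if $d=1$. Let $\pi_\mu$ be the probability measure with density proportional to $(\min F_\mu+\tau-F_\mu)_+$. Consider the auxiliary experiment
$$\Gamma\sim\pi_\mu,\qquad X=\mu\Gamma^{-1},\qquad Y_j=\Phi_j(X)+Z_j\quad(j\ge1),\tag{2}$$
where the $Z_j$ are independent standard Gaussian white noises. Since $\pi_{\mu g}=\pi_\mu g$, the law of $(X,Y_1,Y_2,\dots)$ depends only on the orbit $\mu G$.

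> **Algorithm 1: Seeded orientation normalization**
>
> **Seed:** $U$ uniform on $[\tau/2,\tau]$ and independent Poisson processes $\Xi_1,\Xi_2,\dots$
>
> **Input:** $\mu\in\mathcal P$.
>
> 1. If $\operatorname{mar}(\mu)\ge U$, return $\mu y^{-1}$, where $y$ minimizes $F_\mu$.
> 2. For $j=1,2,\dots$, draw $Y_j^\mu$ from the law of $Y_j$ given $Y_{<j}=Y^\mu_{<j}$ in (2), using correlated sampling with $\Xi_j$.
> 3. Return $C^0_\omega(\mu)=\lim_j\mathbb E[X\mid Y_{\le j}=Y^\mu_{\le j}]$.

Round $j$ determines the output to accuracy about $2^{-j}$. Nearby inputs are likely to make identical choices in the early rounds.

### 3.3 Optimality

An estimator is a measurable map from the observed poses and the seed to $\mathcal P$. It may depend on $\kappa$.

**Theorem 3.3 (Lower bound).** *There are $c,N_0,\kappa_0>0$, depending only on $G$, with the following property. Let $N\ge N_0$ and $0\le\kappa\le\kappa_0$. For every seeded normalization and every estimator $\hat\mu$, there are $\mu,\nu$ with densities in $[1/2,3/2]$ and $W_2(\mu,\nu)\le\kappa$ such that*
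$$\mathbb P\Big(W_1(\hat\mu,C_\omega(\mu))\ge c\big(r_d(N)+\kappa L_\kappa^{1/2}\big)\Big)\ge\tfrac13 .$$

**Proposition 3.4 (Normalization without a seed).**

*(a) There is a normalization $C^*$ whose offsets are always exact Fréchet means, and an estimator that converges in probability to $C^*(\mu)$ for every $\mu$, as $N\to\infty$ and $\kappa\to0$.*

*(b) No unseeded normalization can be estimated uniformly consistently on $\mathcal P$, even for $\kappa=0$.*

*(c) The RECON target cannot be estimated uniformly consistently over the distributions with unique Fréchet mean $e$, even for $\kappa=0$.*

## 4 Related work

**Fréchet means.** Afsari (2011) proves uniqueness on small balls. Beyond that regime, sample means can converge slowly (Hotz and Huckemann, 2015), and both uniqueness and non-uniqueness can be dense (Huckemann and Lytchak, 2026). Blanchard and Jaffe (2025) estimate the whole set of means by relaxation. Hundrieser et al. (2024) rule out uniform estimation of the mean, and Proposition 3.4(c) adapts their argument.

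**Empirical measures.** Before normalization, the empirical measure has worst-case $W_1$ rates $N^{-1/2}$, $(\log N/N)^{1/2}$ and $N^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). Relative to these rates, choosing a frame costs only a constant on $SO(2)$. On every other group considered here, it replaces $N$ by $N/\log N$. We borrow smoothing and Lipschitz truncation from this literature (Ambrosio et al., 2019).

**Canonicalization and shared randomness.** Dym et al. (2024) prove that continuous canonicalization is often impossible, and average over weighted frames instead. Proposition 3.4(b) is an obstruction of their type. Shared seeds are the basis of replicable learning (Impagliazzo et al., 2022). Step 2 of Algorithm 1 adapts the sequential Poisson functional representation of Li and Anantharam (2019), which couples distributions through noisy observations. Our lower bound draws on the use of hypercontractivity for quotients of the cube (Khot and Vishnoi, 2005; Khot and Naor, 2006). Our contribution is the minimax rate for distributions on $G$, together with the features and hard instances that establish it.

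## 5 Limitations and future work

For unbounded densities, the exponent of $L_\kappa$ is only located between $1/2$ and $3/2$. When the margin is small, the target depends on the seed and is only approximately centered. The guarantee holds for each distribution with high probability, and Proposition 3.4(b) shows that one seed cannot serve all distributions uniformly. Like the original proposition, our results assume samples from the correct class. Algorithm 1 has infinitely many rounds, and we make no computational or experimental claims.

## A Background

Unless stated otherwise, $c$, $K$ and the constants in $\lesssim$ and $\asymp$ depend only on $G,\ell,\tau$. In Section B.4 they depend only on $G$.

**Smoothing.** For $d\ge2$, let $k_i$ be the heat kernel at time $4^{-i}$. For $d=1$, let $k_i$ be the Jackson kernel, the normalized square of the Fejér kernel of order $2^i$. It is a trigonometric polynomial of degree $O(2^i)$. In both cases $k_i$ is a symmetric central probability density. Convolution $T_i$ with $k_i$ acts on the $\lambda$-eigenspace of $-\Delta$ by a real scalar $m_i(\lambda)$, and
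$$\|k_i\|_\infty\lesssim2^{id},\qquad\int|x|k_i\lesssim2^{-i},\qquad\|\nabla\sqrt{k_i}\|_2\lesssim2^i,$$
$$|1-m_i(\lambda)|\lesssim\min(1,4^{-i}\lambda),\qquad|m_i(\lambda)|\lesssim\min(1,4^i/\lambda).$$
For the heat kernel, the first line follows from Li and Yau (1986), since $G$ has nonnegative Ricci curvature. For the Jackson kernel, use $k_i(x)\lesssim2^i(1+2^i|x|)^{-4}$, the bound on its degree, and Bernstein's inequality.

**Negative Sobolev norm.** For $\sigma$ of total mass zero, let $\|\sigma\|_{-1}=\|\nabla(-\Delta)^{-1}\sigma\|_2$. Duality gives $W_1(\mu,\nu)\le\|\mu-\nu\|_{-1}$. We use two bounds of Peyre (2018, Theorem 5 and Corollary 3):

- If both densities are at most $B$, then $\|\mu-\nu\|_{-1}\le\sqrt B\,W_2(\mu,\nu)$.
- If the density of $\mu$ is at least $1/2$, then $W_2(\mu,\nu)\le\sqrt8\,\|\mu-\nu\|_{-1}$.

**White noise.** Identify a separable Hilbert space with $\ell^2$, and let $Z$ be a standard Gaussian sequence. The law of $a+Z$ has density $\exp(\langle a,y\rangle-\|a\|^2/2)$ with respect to that of $Z$. Here $\langle a,y\rangle=\sum a_ny_n$, set to zero if the series diverges. The laws of $a+Z$ and $b+Z$ are within $\|a-b\|$ in total variation.

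**Correlated sampling** (Angel and Spinka, 2019, Section 2.1). Given a Polish probability space, take a unit-rate Poisson process of points $(y,u,t)$ on its product with $\mathbb R_+^2$. For a probability density $p$, output the coordinate $y$ of the point with least $t$ among those with $u\le p(y)$. The output has density $p$. The outputs for $p$ and $q$ differ with probability at most $\|p-q\|_1$.

**Hypercontractivity** (Bakry et al., 2014, Chapter 5). Let $P_t$ be the Legendre semigroup, acting independently on the coordinates of $[-1,1]^M$ with uniform measure. In one coordinate it is the zonal heat semigroup of the unit sphere $S^2$, with eigenvalues $e^{-tl(l+1)}$. It satisfies $\|P_tf\|_2\le\|f\|_{1+e^{-2t}}$. Hence $\|P_t\mathbf 1_A\|_2^2\le\mathbb P(A)^{1+\tanh t}$.

**Concentration** (Vershynin, 2018, Chapters 5 and 8). A $b$-Lipschitz function of a uniform point of $[-1,1]^M$ deviates from its mean by $u$ with probability at most $2e^{-cu^2/b^2}$. Also, consider a bounded function class that is Lipschitz in the supremum norm with respect to a parameter in a fixed compact manifold. By Dudley's bound, its expected uniform empirical deviation is $O(N^{-1/2})$.

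**Lipschitz truncation** (see Ambrosio et al., 2019). For $u\in W^{1,4}(G)$ and $b>0$, some $b$-Lipschitz function agrees with $u$ outside a set of measure $O(b^{-4}\|\nabla u\|_4^4)$.

## B Proofs

### B.1 Properties of the features

Put $D_j(\mu,\nu)^2=\sum_{i=0}^j4^{-i}\|S_{ij}(\mu)-S_{ij}(\nu)\|_2^2$. Let $a_j=2^j$ if $d=1$, $a_j=j2^j$ if $d=2$, and $a_j=\sqrt j\,2^{jd/2}$ if $d\ge3$.

**Lemma B.1.** *For all $\mu,\nu\in\mathcal P$ and $j\ge1$:*

*(a) $W_1(\mu,\nu)\lesssim2^{-j}+D_j(\mu,\nu)\le2^{-j}(1+\|\Phi_j(\mu)-\Phi_j(\nu)\|)$.*

*(b) $\|\Phi_j(\mu)-\Phi_j(\nu)\|\lesssim2^jj^{3/2}W_2(\mu,\nu)$. For densities at most $B$, the factor $j^{3/2}$ can be replaced by $\sqrt{jB}$.*

*(c) $\mathbb E\|\Phi_j(\nu_N)-\Phi_j(\nu)\|\lesssim a_jN^{-1/2}$.*

*Proof.* Write $p_i=T_i\mu$, $q_i=T_i\nu$ and $s_i=S_{ij}(\mu)-S_{ij}(\nu)$. Then
$$p_i-q_i=w_is_i,\qquad w_i=\sqrt{1+p_i/j}+\sqrt{1+q_i/j},\qquad2\le w_i\lesssim2^{id/2}.\tag{3}$$

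(a) Let $f$ be 1-Lipschitz with $f(e)=0$, and let $f_i=f-T_if$. Then $\|f_i\|_\infty\lesssim2^{-i}$. Since $\sum_i4^i|1-m_i(\lambda)|^2\lesssim\lambda$, we also have $\sum_i4^i\|f_i\|_2^2\lesssim\|\nabla f\|_2^2\le1$.

The $T_i$ commute, so $T_if-T_{i-1}f=T_if_{i-1}-T_{i-1}f_i$. Summing gives $f=f_j+\sum_{i=0}^jT_iu_i$, where
$$u_0=f-f_1,\qquad u_i=f_{i-1}-f_{i+1}\ \ (0<i<j),\qquad u_j=f_{j-1}.$$
Because $w_i^2\le4+2(p_i+q_i)/j$,
$$\sum_{i=0}^j4^i\|u_iw_i\|_2^2\le4\sum_{i=0}^j4^i\big(\|u_i\|_2^2+\|u_i\|_\infty^2/j\big)\lesssim1.$$
By Cauchy–Schwarz,
$$\int f\,d(\mu-\nu)\le2\|f_j\|_\infty+\sum_i\int u_iw_is_i\lesssim2^{-j}+D_j(\mu,\nu).$$
The second inequality in (a) holds because $v_{ij}\ge1$.

(b) Let $(x,x')$ be an optimal coupling for $W_2$. The triangle inequality in $L^2$ of the coupling gives
$$|\sqrt{p_i}(z)-\sqrt{q_i}(z)|^2\le\mathbb E\big|\sqrt{k_i}(zx^{-1})-\sqrt{k_i}(zx'^{-1})\big|^2.$$
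Integrating in $z$ yields $\|\sqrt{p_i}-\sqrt{q_i}\|_2\le\|\nabla\sqrt{k_i}\|_2W_2\lesssim2^iW_2$. Since $|s_i|\le\sqrt j\,|\sqrt{p_i}-\sqrt{q_i}|$, each of the $j+1$ blocks of $\Phi_j(\mu)-\Phi_j(\nu)$ has norm $O(2^jjW_2)$. This proves the first bound.

For the second, (3) and $\sum_i4^{-i}m_i(\lambda)^2\lesssim1/\lambda$ give
$$\|\Phi_j(\mu)-\Phi_j(\nu)\|^2\lesssim4^jj\|\mu-\nu\|_{-1}^2\le4^jjBW_2^2 .$$

(c) We have $\mathbb E\|T_i(\nu_N-\nu)\|_2^2\le\|k_i\|_2^2/N\lesssim2^{id}/N$. By (3), the expected squared norm is at most a constant times
$$\frac{4^j}N\sum_{i=0}^jv_{ij}^22^{i(d-2)}\lesssim \frac{a_j^2}N.\qquad\square$$

**Lemma B.2.** *For each $\mu$ and $j$ there is a map $\hat X_j$, with finitely many values in $\mu G$, such that $\mathbb E\,W_1\big(\hat X_j(\Phi_j(X)+Z),X\big)\lesssim2^{-j}$ for every $X\in\mu G$.*

*Proof.* We first record a least-squares bound. Let $\mathcal O$ be a compact subset of a Hilbert space and let $A\ge2$. Suppose that its 1-separated subsets have at most $AR$ points in any ball of radius $R\ge1$. Given $Y=x+Z$ with $x\in\mathcal O$, let $\hat x$ maximize $\langle z,Y\rangle-\|z\|^2/2$ over a maximal 1-separated subset. Let $x_0$ be a point of that subset within distance 1 of $x$.

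If $\hat x=z$ and $R=\|z-x\|>1$, then $\langle z-x_0,Z\rangle\ge(R^2-1)/2$, while $\|z-x_0\|\le R+1$. For a given $z$, this has probability at most $e^{-(R-1)^2/8}$. A union bound over shells gives
$$\mathbb E\|\hat x-x\|\lesssim\sqrt{\log A}.\tag{4}$$

By Lemma B.1(b), the map $g\mapsto\Phi_j(\mu g)$ is $O(2^jj^{3/2})$-Lipschitz. So (4) applies to its image with $\log A\lesssim j$. After rescaling, this gives estimates $\hat S_i$ of $S_{ij}(X)$, which we use for the blocks with $v_{ij}=\sqrt j$.

Other blocks occur only for $d=1$. There $p=T_i\mu$ is a trigonometric polynomial of degree $O(2^i)$. By Parseval, $\|p(\cdot-g)-p\|_2\asymp|g|\|p'\|_2$ for $|g|\le c2^{-i}$. Cover the circle by $O(2^i)$ arcs of that length. By (3), on each arc the $i$th block of $\Phi_j(\mu g)$ is either constant or bi-Lipschitz in $g$ with distortion $O(2^{i/2})$. So (4) applies to this block alone with $A\lesssim2^{3i/2}$, and we define $\hat S_i$ from it.

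Together these estimates satisfy
$$\mathbb E\Big(\sum_i4^{-i}\|\hat S_i-S_{ij}(X)\|_2^2\Big)^{1/2}\lesssim2^{-j}\Big(1+\sum_i\frac{\sqrt{i+1}}{(i+1)^2}\Big)\lesssim2^{-j}.$$
Choose $\hat X_j\in\mu G$ whose features $S_{ij}$ are closest to $(\hat S_i)$ in this norm. Then $\mathbb ED_j(\hat X_j,X)\lesssim2^{-j}$, and Lemma B.1(a) finishes the proof. $\square$

### B.2 Validity and stability of Algorithm 1

Let $f_j^\mu$ be the density of $Y_{\le j}$ in (2) with respect to white noise, with $f_0^\mu=1$. It is a mixture of the densities in Appendix A. Hence it is jointly measurable, almost everywhere positive, and dependent only on $\mu G$. Step 2 uses the conditional densities $p_j^\mu=f_j^\mu/f_{j-1}^\mu$, so $(Y_j^\mu)_j$ has the law of $(Y_j)_j$.

By Lemma B.2, $\hat X_j(Y_j)\to X$ almost surely. Thus $X$ is a function of $(Y_j)_j$, and martingale convergence gives $\mathbb E[X\mid Y_{\le j}]\to X$ weakly, almost surely. Consequently
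$$\big(C_\omega^0(\mu),Y_1^\mu,Y_2^\mu,\dots\big)\ \text{ has the law of }\ (X,Y_1,Y_2,\dots).\tag{5}$$
For each $\mu$, steps 2 and 3 may fail on a null set of seeds to return a member of $\mu G$ with $\tau$-center $e$. In that case we return $C^*(\mu)$, as constructed in Section B.5 for the loss $\ell$. Every $C_\omega$ is then a normalization and satisfies part 1 of Theorem 3.1.

Write $\partial_\xi F(z)=\frac d{dt}F(\exp(t\xi)z)|_{t=0}$. Let $\|F\|_{C^2}$ be the supremum of $|\partial_\xi^mF|$ over unit $\xi$ and $0\le m\le2$.

**Lemma B.3.** *Given $\mu,\nu\in\mathcal P$, put*
$$\delta=\|F_\mu-F_\nu\|_{C^2},\qquad E_j=2^j\delta+\sum_{l\le j}\|\Phi_l(\mu)-\Phi_l(\nu)\|.$$
*Then, for all $j\ge1$ and $t\ge1$,*
$$\mathbb P_\omega\big(W_1(C_\omega(\mu),C_\omega(\nu))>Kt2^{-j}\big)\lesssim\frac1t+\sum_{l\le j}E_l .$$

*Proof.* We may assume $E_j\le1$. Then $\delta\le2^{-j}$, and $W_1(\mu,\nu)\lesssim2^{-j}$ by Lemma B.1(a).

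*The two experiments are close.* The functions $F_\mu$ are uniformly Lipschitz, so the normalizing constants of the $\pi_\mu$ are bounded below. Hence $\pi_\mu$ and $\pi_\nu$ are $O(\delta)$ apart in total variation. The norm $\|\Phi_l(\mu g)-\Phi_l(\nu g)\|$ does not depend on $g$. So the two laws of $(\Gamma,Y_{\le l})$ in (2) are $O(E_l)$ apart in total variation.

*The two runs agree.* By correlated sampling, the probability that they first differ in round $l$ is at most
$$\int f_{l-1}^\mu\,|p_l^\mu-p_l^\nu|\le\|f_l^\mu-f_l^\nu\|_1+\|f_{l-1}^\mu-f_{l-1}^\nu\|_1\lesssim E_l.$$
Thus $Y_j^\mu=Y_j^\nu$ except with probability $O(\sum_{l\le j}E_l)$.

*The outputs of step 3 are close.* Take the map $\hat X_j$ of Lemma B.2 for $\mu$. The event $W_1(\mu\Gamma^{-1},\hat X_j(Y_j))>t2^{-j}$ has probability $O(1/t)$ in the experiment for $\mu$. It therefore has probability $O(1/t+E_j)$ in the experiment for $\nu$. By (5), except with probability $O(1/t+E_j)$,
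$$W_1\big(C^0_\omega(\mu),\hat X_j(Y_j^\mu)\big)\le t2^{-j},\qquad W_1\big(C^0_\omega(\nu),\hat X_j(Y_j^\nu)\big)\le t2^{-j}+W_1(\mu,\nu).$$
This proves the claim for $C^0_\omega$.

*Step 1 is stable.* Suppose $\operatorname{mar}(\mu)\ge\tau/2$. Let $y$ and $y'$ minimize $F_\mu$ and $F_\nu$. Then
$$\tfrac\tau2\operatorname{dist}(y,y')^2\le(F_\mu-F_\nu)(y')-(F_\mu-F_\nu)(y)\le\delta\operatorname{dist}(y,y'),$$
so $\operatorname{dist}(y,y')\lesssim\delta$. The function $H(u)=F_\nu(uy')-F_\mu(uy)$ has zero gradient at $e$. Also $|\partial_\xi^2H|\lesssim\delta$, because $\partial_\xi^2F_\mu$ is uniformly Lipschitz. Taylor's formula along geodesics gives $|H(u)-H(e)|\lesssim\delta|u|^2$. Hence $\operatorname{mar}(\nu)\ge\operatorname{mar}(\mu)-K\delta$.

By symmetry, exactly one of the runs stops in step 1 with probability $O(\delta)$. If both stop there, their outputs are within $W_1(\mu,\nu)+K\delta\lesssim2^{-j}$ of each other. $\square$

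### B.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Part 1 was shown above. Since $C_\omega(\mu\Gamma_0)=C_\omega(\mu)$, we may take $\Gamma_0=e$. Apply Lemma B.3 to $(\mu,\nu_N)$, conditionally on the sample.

The integrands defining $\partial_\xi^mF_\mu(y)$ are uniformly bounded and Lipschitz in $(x,y,\xi)$. So (1) and Dudley's bound give $\mathbb E\delta\lesssim\kappa+N^{-1/2}$. Lemma B.1 and geometric summation then give
$$\mathbb E\sum_{l\le j}E_l\lesssim b_j:=2^jj^{3/2}\kappa+a_jN^{-1/2}.$$
From now on constants may depend on $\alpha$. Choose $t$ large and $c_\alpha\le1$ small, so that the failure probability in Lemma B.3 is at most $\alpha$ whenever $b_j\le c_\alpha$.

If $b_1>c_\alpha$, the claimed bound exceeds the diameter of $G$ for a suitable $K$. Otherwise let $j$ be the largest integer with $b_j\le c_\alpha$. Then $2^j\le\min(1/\kappa,\sqrt N)$, so $j\lesssim L_\kappa$ and $j\lesssim\log N$. Also $b_j\gtrsim b_{j+1}>c_\alpha$, so one of two cases holds:

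- $2^jj^{3/2}\kappa\gtrsim1$, which gives $2^{-j}\lesssim\kappa L_\kappa^{3/2}$;
- $a_j\gtrsim\sqrt N$, which gives $2^{-j}\lesssim r_d(N)$.

This proves part 2. For part 3, apply the second bound of Lemma B.1(b) to $(\mu,\nu)$. This replaces $j^{3/2}$ in $b_j$ by $\sqrt{jB}$. $\square$

With the same choice of $j$ for $\kappa=0$, Lemma B.1 also gives $\mathbb EW_1(\nu_N,\nu)\lesssim r_d(N)$.

*Proof of Corollary 3.2.* Choose $r_0$ so that balls of radius at most $5r_0$ are convex, and so that $|x|^2$ is smooth with Hessian at least the identity on $|x|\le5r_0$. Choose a smooth $\ell$ that equals $|x|^2$ on $|x|\le4r_0$ and is within $\tau$ of $|x|^2$ everywhere. A $\tau$-center then minimizes the Fréchet functional up to $3\tau$. If $e$ is the unique Fréchet mean, such near-minimizers tend to $e$ as $\tau\to0$, by compactness.

Now let $\mu$ be supported in $B(p,r_0)$ and let $\tau\le r_0^2$. On $B(p,3r_0)$, the function $F_\mu$ equals the Fréchet functional and is 1-strongly convex. Moreover $F_\mu(p)\le r_0^2$, whereas $F_\mu\ge3r_0^2$ outside that ball. So its minimizer is the Fréchet mean, and
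$$\operatorname{mar}(\mu)\ge\min\{1/2,\ r_0^2/\operatorname{diam}(G)^2\}.$$
Take $\tau_0$ below this number and below $r_0^2$. $\square$

### B.4 Proof of Theorem 3.3

Fix a closed circle subgroup of $G$. For a large even integer $k$, let $\mathbb Z_k$ be its cyclic subgroup of order $k$, and put $h=1/k$. Distinct points of $\mathbb Z_k$ are at least $c_0h$ apart. A ball of radius $3\sqrt h$ contains a fraction $O(\sqrt h)$ of them.

**Lemma B.4 (Hard instances).** *Let $s=h$. If $d=2$, one may instead take $s=h\sqrt{\log k}$. There are $M\lesssim h^{-d}$ mean-zero functions $\varphi_i$ with $|\varphi_i|\le1/2$, carried by disjoint cells of measure $O(h^d)$ and permuted by right translations from $\mathbb Z_k$. With $V_i=(-\Delta)^{-1}\varphi_i$ and a suitable orthogonal projection $\Pi$ commuting with translations, they satisfy:*

- *(F1) $\sum_i|\nabla V_i(x)|^2\lesssim s^2$ for all $x$;*
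- *(F2) $\sum_i\|\Pi(\varphi_i-\varphi_ig)\|_{-1}^2\gtrsim s^2$ whenever $|g|\ge\sqrt h$;*
- *(F3) $\|\Pi\sum_i\theta_i\varphi_i\|_{-1}\lesssim s\sqrt h\,\|\theta\|_2$ for all $\theta\in\mathbb R^M$.*

*Proof.* For $s=h$, take a set $\{x_i\}$ that is maximal among the $c_0h$-separated sets invariant under right translation by $\mathbb Z_k$. It is $c_0h$-dense, so $M\asymp h^{-d}$. Let $\beta\ne0$ be a smooth bump of small amplitude on the Lie algebra, supported in the ball of radius $c_0/3$. Put
$$\varphi_i=-\Delta\big[h^2\beta(h^{-1}\log(xx_i^{-1}))\big].$$
The gradients $\nabla V_i$ have disjoint supports, size $O(h)$, and squared $L^2$ norm $\asymp h^{d+2}$. When $|g|\ge\sqrt h$, each support is disjoint from its translate by $g$. All three properties follow with $\Pi$ the identity.

For $d=2$, identify $G$ with $\mathbb R^2/\mathbb Z^2$, with $\mathbb Z_k$ in the first coordinate. For each grid square $Q_i$ of side $h$ in the lower half, put $\varphi_i=\frac12(\mathbf 1_{Q_i}-\mathbf 1_{Q_i+(0,1/2)})$. Let $\Pi$ retain the frequencies with $\|m\|_\infty\ge\sqrt k$. Parseval gives (F3). The Green function has gradient $O(1/|x|)$, so $|\nabla V_i(x)|\lesssim h^2/(h+\operatorname{dist}(x,\text{cell }i))$. Summing the squares gives (F1).

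For (F2), take a dyadic $R\in[k^{2/3},k/4]$ and consider the frequencies $m\in(R,2R]^2$ with $m_2$ odd. They satisfy $|\hat\varphi_i(m)|\gtrsim h^2$. We claim that the average of $\cos(2\pi m\cdot g)$ over them is at most $1-c$.

- If $g$ is within $1/(16R)$ of $(0,1/2)$ in the supremum norm, every cosine is nonpositive.
- Otherwise, since $|g|\ge\sqrt h$, either $g_1$ or $2g_2$ is at least $1/(16R)$ away from $\mathbb Z$. The average of $e^{2\pi\mathrm im\cdot g}$ is a product of two normalized geometric sums, one of which then has modulus at most $1-c$.

So each of the $\asymp\log k$ values of $R$ contributes $\gtrsim h^4$ to $\|\Pi(\varphi_i-\varphi_ig)\|_{-1}^2$. Summing over $R$ and over the $k^2/2$ cells gives (F2). $\square$

Let $\theta$ be uniform on $[-1,1]^M$, and let $\mu_\theta$ have density $1+\sum_i\theta_i\varphi_i$.

**Lemma B.5 (Rigidity).** *There is $c_1>0$ such that, for large $k$ and with probability at least $0.9$,*
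$$W_1(\mu_\theta,\mu_\theta g)>4c_1s\quad\text{for all }|g|\ge\sqrt h .$$

We call such $\theta$ *rigid*.

*Proof.* Let $u_g=(-\Delta)^{-1}(\mu_\theta-\mu_\theta g)$. By (F1) and Khintchine's inequality, $\mathbb E\|\sum_i\theta_i\nabla V_i\|_4^4\lesssim s^4$. So with probability at least $0.95$, we have $\|\nabla u_g\|_4\lesssim s$ for all $g$.

Fix $g$ with $|g|\ge\sqrt h$, and put $R_g=\|\Pi(\mu_\theta-\mu_\theta g)\|_{-1}\le\|\nabla u_g\|_2$. By (F2), $\mathbb ER_g^2\gtrsim s^2$. By (F3), $R_g$ is $O(s\sqrt h)$-Lipschitz in $\theta$. Concentration therefore gives $R_g\gtrsim s$ except with probability $2e^{-c/h}$. Moreover $R_g$ is 1-Lipschitz in $g$, because $\|\sigma g-\sigma g'\|_{-1}\le\|\sigma\|_2\operatorname{dist}(g,g')$ for $\sigma=\sum_i\theta_i\varphi_i$. A union bound over an $h^2$-net shows that, with probability tending to one, $\|\nabla u_g\|_2\gtrsim s$ for all $|g|\ge\sqrt h$.

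On these two events, let $f$ be a $b$-Lipschitz truncation of $u=u_g$, and let $J=\{f\ne u\}$. By Hölder's inequality,
$$b\,W_1(\mu_\theta,\mu_\theta g)\ge\int\nabla f\cdot\nabla u\ge\|\nabla u\|_2^2-\int_J\big(|\nabla u|^2+b|\nabla u|\big)\ge\|\nabla u\|_2^2-Kb^{-2}\|\nabla u\|_4^4 .$$
Take $b$ to be a large multiple of $s$. $\square$

**Lemma B.6 (The offset cannot be located).** *There is $A>0$ such that the following holds for large $k$ and $A\le t\log k\le2A$. Let $O=(O_i)$ be an observation for which the pairs $(\theta_i,O_i)$ are independent and*
$$\mathbb E\operatorname{Var}(\theta_i\mid O_i)\le2t,\qquad\|\mathbb E[f(\theta)\mid O]\|_2\le\|P_tf\|_2\quad\text{for all }f\in L^2.\tag{6}$$
*Then every seeded normalization and every randomized estimator based on $O$ and the seed satisfy*
$$\mathbb P\big(W_1(\hat\mu,C_\omega(\mu_\theta))\le c_1s\big)\le0.3 .$$

*Proof.* Condition on the seed and on the estimator's own randomness. Let $\mathcal N$ be a maximal $\sqrt h$-separated subset of $G$. For $y\in\mathcal N$, let $A_y$ be the set of rigid $\theta$ for which $\mu_\theta$ has an offset within $2\sqrt h$ of $y$.

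For rigid $\theta$, any two offsets are within $\sqrt h$ of each other. So $\theta$ belongs to $O(1)$ of the sets $A_y$. Translation by $z\in\mathbb Z_k$ permutes the coordinates of $\theta$, preserves rigidity, and sends an offset $\Gamma$ to $\Gamma z$. Only a fraction $O(\sqrt h)$ of the translates of a given $\theta$ can therefore lie in $A_y$. Hence
$$\sum_y\mathbb P(A_y)\le K,\qquad\mathbb P(A_y)\le K\sqrt h.\tag{7}$$

Let $\bar\mu=\mathbb E[\mu_\theta\mid O]$. By independence, (6) and (F1),
$$\mathbb EW_1(\bar\mu,\mu_\theta)^2\le2t\sum_i\|\varphi_i\|_{-1}^2\lesssim ts^2.$$
For large $k$, it follows that $W_1(\bar\mu,\mu_\theta)\le c_1s$ with probability at least $0.9$.

Let $\hat g$ minimize $W_1(\hat\mu\hat g,\bar\mu)$, and let $\hat y\in\mathcal N$ be closest to $\hat g$. Both are functions of $O$. Suppose that $\theta$ is rigid, that $W_1(\bar\mu,\mu_\theta)\le c_1s$, and that $W_1(\hat\mu,\mu_\theta\Gamma^{-1})\le c_1s$ for an offset $\Gamma$. Then $W_1(\hat\mu\hat g,\bar\mu)\le2c_1s$, so $W_1(\mu_\theta\Gamma^{-1}\hat g,\mu_\theta)\le4c_1s$. Rigidity gives $\operatorname{dist}(\Gamma,\hat g)<\sqrt h$, and thus $\theta\in A_{\hat y}$.

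On the other hand, Cauchy–Schwarz, (6), hypercontractivity and (7) give, for large $k$,
$$\mathbb P(\theta\in A_{\hat y})^2\le\sum_y\|\mathbb E[\mathbf 1_{A_y}\mid O]\|_2^2\le\sum_y\mathbb P(A_y)^{1+\tanh t}\le K(K\sqrt h)^{\tanh t}\le Ke^{-A/3}.$$
Choose $A$ so that the right side is at most $0.01$. The success probability is then at most $0.1+0.1+0.1$. $\square$

*Proof of Theorem 3.3.* It suffices to prove the bound for each of its two terms separately.

*Noise term.* Let $\kappa>0$, $s=h$ and $t=A/\log k$. Obtain $O=\theta'$ by running the Legendre diffusion from $\theta$ for time $t$. By reversibility, $\mathbb E[f(\theta)\mid\theta']=P_tf(\theta')$. Also $\mathbb E(\theta_i-\theta_i')^2=\frac23(1-e^{-2t})\le2t$. So (6) holds.

Take $\mu=\mu_\theta$ and $\nu=\mu_{\theta'}$. Samples from $\nu$ can be simulated from $O$, and
$$\mathbb EW_2(\mu,\nu)^2\le8\,\mathbb E\|\mu-\nu\|_{-1}^2\le Kth^2.$$
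Choose the least even $k$ with $Kth^2\le\kappa^2/10$. Then $h\asymp\kappa L_\kappa^{1/2}$. By Markov's inequality and Lemma B.6, with probability at least $0.6$ we have both $W_2(\mu,\nu)\le\kappa$ and an error exceeding $c_1h$. Some fixed admissible pair $(\theta,\theta')$ therefore gives the claim.

*Sampling term, $d\ge2$.* Take $\nu=\mu=\mu_\theta$. Choose an integer $n$ so that $t=1/(2n+2)$ satisfies $A\le t\log k\le2A$. Let $O_i$ be binomial with parameters $n$ and $p=(1+\theta_i)/2$.

We verify (6) using the beta-binomial spectrum (Diaconis et al., 2008). In one coordinate,
$$\mathbb E[p^l\mid O_i]=\prod_{a=0}^{l-1}\frac{O_i+1+a}{n+2+a}.$$
So the self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f\mid O_i]\mid\theta_i]$ preserves the polynomials of degree at most $l$. Its eigenfunctions are therefore the Legendre polynomials. Comparing leading coefficients, its eigenvalues vanish for $l>n$ and otherwise equal
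$$\prod_{a=0}^{l-1}\frac{n-a}{n+2+a}\le e^{-l(l+1)/(n+1)}=e^{-2tl(l+1)}.$$
Here we used $(1-x)/(1+x)\le e^{-2x}$ with $x=(a+1)/(n+1)$. Taking products over the coordinates gives the second part of (6). The first holds because $\mathbb E\operatorname{Var}(\theta_i\mid O_i)=2/(3n+6)$.

Next we simulate the sample from $O$. A random ordering of $O_i$ plus signs and $n-O_i$ minus signs gives $n$ independent signs with mean $\theta_i$. Draw $N$ Haar points. Replace each point in cell $i$ by a draw from the density proportional to $1\pm\varphi_i$ on that cell, using the next unused sign. This reproduces a sample from $\mu_\theta$ unless some cell receives more than $n$ points.

Let $k$ be the least even integer with $Nk^{-d}\le\eta\log k$. The probability of such an overflow is at most
$$M(KNh^d/n)^n\lesssim k^d(KA\eta)^n.$$
Since $n\ge(\log k)/(5A)$, this tends to zero for a small enough constant $\eta$. By Lemma B.6, some $\theta$ gives an error exceeding $c_1s$ with probability at least $0.6$.

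Finally, $h\asymp(\log N/N)^{1/d}$ and $\log k\asymp\log N$. Taking $s=h$ for $d\ge3$ and $s=h\sqrt{\log k}$ for $d=2$ gives $s\asymp r_d(N)$.

*Sampling term, $d=1$.* Compare the densities $1$ and $1+cN^{-1/2}\cos x$. For small $c$, their $N$-sample laws are within $1/3$ in total variation. Haar measure is translation invariant, so for every seed the two targets are $\gtrsim N^{-1/2}$ apart. Every estimator thus has error $\gtrsim N^{-1/2}$, with probability at least $1/3$, under one of the two laws. $\square$

### B.5 Proof of Proposition 3.4

(a) We use the least-preimage selection of Federer and Morse (1943), which works for any continuous loss. The set of measures whose loss functional is minimized at $e$ is compact and meets every orbit. Let $\chi$ map the Cantor set continuously onto it, and define
$$t^*(\mu)=\min\{t:\chi(t)\in\mu G\},\qquad C^*(\mu)=\chi(t^*(\mu)).$$
The function $t^*$ is lower semicontinuous and constant on orbits, so $C^*$ is a normalization.

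Put $\delta=\kappa+\sqrt{r_d(N)}$. Estimate $C^*(\mu)$ by $\chi(\hat t)$, where $\hat t$ is the least $t$ with $W_1(\chi(t),\nu_NG)\le\delta$. With probability tending to one, $W_1(\nu_N,\mu\Gamma_0)\le\delta$. On this event, $\hat t$ lies in $\{t\le t^*:W_1(\chi(t),\mu G)\le2\delta\}$. These compact sets decrease to $\{t^*\}$ as $\delta\to0$, and $\chi$ is continuous.

(b) Suppose that $C$ can be estimated uniformly consistently. For fixed $N$, measures close in total variation have close $N$-sample laws. So $C$ is continuous from total variation to $W_1$.

Choose $\sigma\in G$ of order two and $x\notin\{e,\sigma\}$. For small $z\in\mathbb R^2$, let
$$\mu_z=\tfrac13\big[(1+z_1)\delta_e+(1-z_1)\delta_\sigma\big]+\tfrac16\big[(1+z_2)\delta_x+(1-z_2)\delta_{x\sigma}\big].$$
Then $\mu_z\sigma=\mu_{-z}$. The stabilizer of $\mu_z$ is $\{e,\sigma\}$ for $z=0$ and is trivial otherwise. For $z\ne0$, the offset $\Gamma(z)$ is therefore unique. It is continuous in $z$ and satisfies $\Gamma(-z)=\Gamma(z)\sigma$.

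As $z\to0$, the offset accumulates only at the two offsets $\Gamma,\Gamma\sigma$ of $\mu_0$. On a small circle it stays near just one of them, by connectedness. This contradicts $\Gamma(-z)=\Gamma(z)\sigma$.

(c) Write $\sigma=\exp\xi$ with $\|\xi\|=|\sigma|$. The measure $m=\frac23\delta_e+\frac13\delta_\sigma$ has trivial stabilizer and the two distinct Fréchet means $y_\pm=\exp(\pm\xi/3)$. For $\eta\in(0,1)$, the measure $\nu_\pm=(1-\eta)m+\eta\delta_{y_\pm}$ has unique mean $y_\pm$.

Fix $N$ and let $\eta\to0$. The $N$-sample laws of $\nu_+$ and $\nu_-$ become indistinguishable. Their RECON targets $\nu_\pm y_\pm^{-1}$ tend to the distinct measures $my_\pm^{-1}$, whose distance does not depend on $N$. Uniform consistency is therefore impossible. $\square$
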